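# Randomized parallel projected subgradient method for split systems of equilibrium and fixed point problems with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consistent split system of $m$ equilibrium and fixed point constraints in real Hilbert spaces. The mappings are nonexpansive. The bifunctions in the second space are monotone and are used through their resolvents. Those in the first space are pseudomonotone with respect to their solution sets, weakly upper semicontinuous, and have diagonal subgradients bounded on bounded sets. We give a randomized algorithm which needs no operator norm and almost surely converges strongly to the solution nearest to the starting point. With high probability it brings every fixed point and resolvent residual below $\varepsilon$ after an expected $\widetilde O(\sqrt m\,\varepsilon^{-2}+m\,\varepsilon^{-2/3})$ evaluations of single mappings; subgradient steps are counted separately. Among methods that work in the linear span of the computed values, those which evaluate all mappings equally often need order $m\,\varepsilon^{-2}$ evaluations. In the same class our bound is optimal up to logarithms when $m\ge2$ is fixed or $m\ge\varepsilon^{-8/3}$.

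*AMS Mathematics Subject Classification (2010):* 47J25; 47H09; 68W20; 68Q25; 90C25.

*Key words and phrases:* split equilibrium problem; common fixed point; diagonal subgradient method; iterative reweighting; strong convergence; oracle complexity

## 1. Introduction

A split inverse problem, in the sense of Censor, Gibali and Reich [7], asks for a solution of one problem whose image under a linear operator solves a second problem. Here both problems are systems of fixed point and equilibrium constraints. For a closed convex set $C$ and a bifunction $f:C\times C\to\mathbb R$, the solution set of the equilibrium problem is
$$\mathrm{SEP}(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$

Let $C\subset H_1$ and $D\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. Take finitely many bifunctions $f_i$ on $C$ and $g_j$ on $D$, and nonexpansive mappings $U_{i'}:C\to C$ and $V_{j'}:D\to D$. The *split system of fixed point set constraint equilibrium problems* is to find
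$$x\in\bigcap_{i'}\mathrm{Fix}\,U_{i'}\cap\bigcap_i\mathrm{SEP}(f_i,C)\quad\text{with}\quad Ax\in\bigcap_{j'}\mathrm{Fix}\,V_{j'}\cap\bigcap_j\mathrm{SEP}(g_j,D).\tag{1.1}$$
Some of the four families may be empty. We write $\Gamma$ for the solution set and $m\ge1$ for the total number of constraints.

Gebrie and Wangkeeree [14] proposed two parallel algorithms for (1.1), built on the projected subgradient step of Santos and Scheimberg [23]. Their Theorems 3.6 and 3.14 assert strong convergence, without a rate.

In infinite dimension that assertion needs correction. The proof infers $x_n\to p$ from two facts which do not imply it: $p$ is a weak cluster point, and $\|x_n-p\|$ converges. For a counterexample take $C=D=H_1=H_2=\ell^2$, zero bifunctions, $A=V_1=Id$, a single mapping $U$ and relaxation parameter $\frac12$. Both algorithms become $x_{n+1}=\frac12(x_n+Ux_n)$. Genel and Lindenstrauss [15] constructed a nonexpansive self-mapping $U_0$ of a bounded closed convex set $K\subset\ell^2$ for which this iteration does not converge in norm, and we may take $U=U_0P_K$.

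Strong convergence can be obtained by projecting a fixed point onto half-spaces that contain $\Gamma$. This idea is due to Haugazeau [18]; see also [2]. Variants were used for split equilibrium problems by Hieu [19], under Lipschitz-type conditions, and by Dinh, Son, Jiao and Kim [13], with a linesearch. For a single problem, Deng, Hu and Fang [10] treat nonmonotone bifunctions, and Díaz Millán [12] proves residual estimates for monotone operators.

Our subject is the cost of having many constraints. An iteration of [14] evaluates all of them. Consider the simplest case of $m$ nonexpansive mappings with a common fixed point within distance one of the starting point, and the goal
$$\max_k\|x-U_kx\|\le\varepsilon .$$
A half step towards the farthest $U_kx$ lowers the squared distance to each solution by $\varepsilon^2/4$ until the goal is met. This gives $O(m\,\varepsilon^{-2})$ evaluations. To our knowledge, no better order was known for general nonexpansive mappings. The closest results are the following.

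- Uniform random sampling controls the mean square residual, so it again needs $m\,\varepsilon^{-2}$ evaluations to control the largest one.
- Variance reduction [5] controls the residual of the average mapping. That residual must be of order $\varepsilon^2/m$ to guarantee the goal.
- Rates in terms of the distance to the solution set are available under regularity assumptions [3, 21].
- The maximum of $m$ Lipschitz *convex* functions can be minimized with $\widetilde O(m\,\varepsilon^{-2/3}+\varepsilon^{-2})$ values and subgradients, by Carmon, Jambulapati, Jin and Sidford [6] and Asi et al. [1]. These results do not apply here, because $\|x-U_kx\|$ need not be convex and its subgradients are not available.

We design a randomized algorithm for (1.1) which almost surely converges strongly under the hypotheses of [14] on the data, with exact subgradients. It uses neither their paramonotonicity assumption nor the value of $\|A\|$. With high probability, all fixed point and resolvent residuals are at most $\varepsilon$ after an expected
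$$\widetilde O\big(\sqrt m\,\varepsilon^{-2}+m\,\varepsilon^{-2/3}\big)\tag{1.2}$$
evaluations of single mappings. The symbol $\widetilde O$ hides logarithms and the dependence on $\|A\|$ and on the initial distance to $\Gamma$. No regularity of the constraints is assumed. If the $f_i$ are monotone, their problems are solved to accuracy $\varepsilon$ at the same time, in the dual gap sense of Theorem 3.7. The expected number of subgradient steps is $\widetilde O(m^{1/4}\varepsilon^{-4}+m\,\varepsilon^{-2})$.

The method samples constraints according to weights which are doubled on violation, as in Clarkson's algorithm [8]. This produces a list of nearby points such that each constraint is violated at only a few of them, and we output their mean. Averaging approximate fixed points loses a square root in the residual. We compensate by testing each constraint with a Halpern iteration [17] of random length; a similar distribution of lengths is used for bias reduction in [1]. These ingredients and Haugazeau's step are known. The contribution is their combination and the bound (1.2).

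Section 2 contains the assumptions and auxiliary lemmas. Section 3 presents the algorithm, its analysis and the lower bounds.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $P_C$ for the metric projection onto $C$, $B(x,r)$ for a closed ball, and $\rightharpoonup$ for weak convergence. If $W:H\to H$ is nonexpansive, $e=v-Wv$ and $e'=v'-Wv'$, then
$$2\langle e-e',v-v'\rangle\ge\|e-e'\|^2.\tag{2.1}$$

**Lemma 2.1.** [16] *If $W:H\to H$ is nonexpansive, then $\mathrm{Fix}\,W$ is closed and convex. If $v_n\rightharpoonup v$ and $v_n-Wv_n\to0$, then $Wv=v$.*

The next estimate is known from the rate analysis of Halpern's iteration [11, 20]. We include its proof.

**Lemma 2.2.** *Let $W:H\to H$ be nonexpansive, $v_{s+1}=(v_1+sWv_s)/(s+1)$ and $e_s=v_s-Wv_s$ for $s\ge1$. Then*
$$s(v_1-v_s)=\sum_{t<s}te_t,\qquad \langle e_s,v_1-z\rangle\ge\frac s2\|e_s\|^2\quad\forall z\in\mathrm{Fix}\,W .$$

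*Proof.* The identity follows from $(s+1)(v_1-v_{s+1})=s(v_1-v_s)+se_s$. Next,
$$v_{s+1}-v_s=\frac{v_1-v_{s+1}}s-e_s=\frac{v_1-v_s-se_s}{s+1}.$$
Apply (2.1) to $v_{s+1}$ and $v_s$, using the first expression in the product with $e_{s+1}$ and the second in the product with $e_s$. This gives
$$\frac2s\langle e_{s+1},v_1-v_{s+1}\rangle-\|e_{s+1}\|^2\ge\frac2{s+1}\Big(\langle e_s,v_1-v_s\rangle-\frac{s-1}2\|e_s\|^2\Big).$$
By induction, $\langle e_s,v_1-v_s\rangle\ge\frac{s-1}2\|e_s\|^2$. Add $\langle e_s,v_s-z\rangle\ge\frac12\|e_s\|^2$, which is (2.1) with $v'=z$. □

We also need the Hilbert space form of the classical fact that means of approximate fixed points are approximate fixed points (see [4]).

**Lemma 2.3.** *Let $W:H\to H$ be nonexpansive, let $\bar v$ be the mean of $v_1,\dots,v_T\in H$, and put $e_t=v_t-Wv_t$. Then*
$$\|\bar v-W\bar v\|^2\le\frac1T\sum_{t=1}^T\|e_t\|\big(\|e_t\|+2\|v_t-\bar v\|\big).$$

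*Proof.* We have $\|\bar v-W\bar v\|^2=\frac1T\sum_t\big(\|v_t-W\bar v\|^2-\|v_t-\bar v\|^2\big)$ and $\|v_t-W\bar v\|\le\|e_t\|+\|v_t-\bar v\|$. □

A bifunction $f:C\times C\to\mathbb R$ satisfies **Condition I** if:

- (I1) $f(x,x)=0$ and $f(x,\cdot)$ is convex, for each $x\in C$;
- (I2) $f(y,z)\le0$ for all $y\in C$ and $z\in\mathrm{SEP}(f,C)$;
- (I3) $f(\cdot,y)$ is weakly sequentially upper semicontinuous, for each $y\in C$;
- (I4) there is a mapping $w:C\to H$, bounded on bounded sets, with $f(x,y)\ge\langle w(x),y-x\rangle$ for all $x,y\in C$.

Thus $w$ selects diagonal subgradients. Each of these assumptions is part of Condition I of [14].

The set $\mathrm{SEP}(f,C)$ is closed by (I3), and it is also convex. Indeed, a convex combination $z$ of solutions satisfies $f(y,z)\le0$ for all $y\in C$. For $q\in C$, $0<t\le1$ and $z_t=z+t(q-z)$ we get $0=f(z_t,z_t)\le tf(z_t,q)$. Hence $f(z,q)\ge0$ by (I3).

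A bifunction $g:D\times D\to\mathbb R$ satisfies **Condition II** if, for all $x,y,z\in D$:

- (II1) $g(x,x)=0$ and $g(x,y)+g(y,x)\le0$;
- (II2) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$;
- (II3) $g(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.4.** [9] *Let $g$ satisfy Condition II and let $r>0$. For each $v\in H$ there is a unique $x=J_r^gv\in D$ such that $g(x,y)+\frac1r\langle y-x,x-v\rangle\ge0$ for all $y\in D$. The resolvent $J_r^g$ is nonexpansive and $\mathrm{Fix}\,J_r^g=\mathrm{SEP}(g,D)$.*

## 3. Main result

Throughout Sections 3.1 and 3.2, each $f_i$ satisfies Condition I with a fixed selection $w_i$, each $g_j$ satisfies Condition II, and $\Gamma\neq\emptyset$. By Section 2, $\Gamma$ is closed and convex.

Fix $r>0$ and number the constraints $k=1,\dots,m$. Those given by the $f_i$ are called *bifunction constraints*. The others are *mapping constraints*. They have the form $A_kx\in\mathrm{Fix}\,W_k$, where $(A_k,W_k)$ is one of
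$$(Id,\ U_{i'}P_C),\qquad(A,\ V_{j'}P_D),\qquad(A,\ J_r^{g_j}).$$
Each $W_k$ is nonexpansive on its whole space. Put $a=\max\{1,\|A\|\}$ and
$$\mathrm{Res}(x)=\max_k\|A_kx-W_kA_kx\|,$$
the maximum being over the mapping constraints (zero if there are none). Note that $\|x-U_{i'}P_Cx\|$ bounds both $\|x-P_Cx\|$ and $\|P_Cx-U_{i'}P_Cx\|$, and similarly in $H_2$.

### 3.1. Cuts and tests of a single constraint

A unit vector $d\in H_1$ is a *cut of depth $s>0$ at $x$* if
$$\langle d,x-z\rangle\ge s\qquad\forall z\in\Gamma .$$
Many shallow cuts can be combined into a deep one.

**Lemma 3.1.** *Let $y$ be obtained from $b$ by $l$ moves $x\mapsto x-sd$, each $d$ being a cut of depth $s$ at the current point. Let $\tau>0$. If $\|y-b\|\ge2\tau$ or $ls^2\ge4\tau^2$, then $y\ne b$ and $(b-y)/\|b-y\|$ is a cut of depth $\tau$ at $b$.*

*Proof.* Each move lowers the squared distance to $z\in\Gamma$ by at least $s^2$. Thus $\|y-z\|^2\le\|b-z\|^2-ls^2$, that is,
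$$2\langle b-y,b-z\rangle\ge\|b-y\|^2+ls^2 .$$
In either case the right side is positive and at least $2\tau\|b-y\|$. □

The algorithm works in stages $n=1,2,\dots$, with the following parameters. We omit the index $n$ inside a stage.

**Condition 1**

(C1) $\varepsilon_n=8^{-n}$, and $T_n$ is the largest of $1,2,4,\dots$ not exceeding $\min\{4^n,m^{1/4}\}$.

(C2) $\sigma=\varepsilon T^{-1/2}$, $\ \Delta=\varepsilon T$, $\ \rho=\varepsilon T^{3/2}$, $\ Q=\lceil40T\ln(800T^5)\rceil$.

(C3) A *random budget* is a variable $\lambda\in\{1,2,4,\dots,T\}$, drawn independently of all other choices, with $\mathbb P(\lambda\ge2^j)=2^{-j}$ whenever $1\le2^j\le T$.

Then $1/\Delta$ is an integer, and
$$\sigma\le\varepsilon\le\Delta\le\rho\le1,\qquad\rho\sigma=\varepsilon^2T,\qquad\mathbb E\lambda\le1+\log_2T,\qquad\mathbb E\lambda^2\le2T.\tag{3.1}$$

**Test$(k,x,\lambda)$**

(a) *Mapping constraint.* Start the iteration of Lemma 2.2 for $W_k$ at $v_1=A_kx$ and compute $e_1,\dots,e_\lambda$. At the first $s$ with $s\|e_s\|^2>2\sigma\|A_k^*e_s\|$, the test *fails* and returns $A_k^*e_s/\|A_k^*e_s\|$.

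(b) *Bifunction constraint $f_i$.* Put $S=(\lambda/\Delta)^2$, $h=2\sigma/\sqrt S$, $v_1=P_Cx$ and
$$v_{s+1}=P_C\big(v_s-h\alpha_sw_i(v_s)\big),\qquad\alpha_s=\frac1{\max\{1,\|w_i(v_s)\|\}},\qquad s=1,\dots,S.$$
At the first $s\le S+1$ with $\|x-v_s\|\ge4\sigma$, the test *fails* and returns $(x-v_s)/\|x-v_s\|$.

In both cases the test *passes* if there is no such $s$.

**Lemma 3.2.** *(i) A failed test returns a cut of depth $\sigma$ at $x$.*

*(ii) If a mapping constraint passes, there is a point $v$ with $\|v-A_kx\|\le2a\sigma$ and $\|v-W_kv\|\le2a\sigma/\lambda$.*

*(iii) Suppose that $f_i$ passes, and let $G\ge1$ bound $\|w_i\|$ on $C\cap B(x,4\sigma)$. Then there is a finitely supported probability measure $\pi$ on this set such that*
$$\int f_i(v,q)\,d\pi(v)\ge-\frac{G\Delta}\lambda\big(2\|x-q\|+\sigma\big)\qquad\forall q\in C .$$

*Proof.* In case (a), Lemma 2.2 gives $\langle A_k^*e_s,x-z\rangle\ge\frac s2\|e_s\|^2$ for $z\in\Gamma$. At a failure the right side exceeds $\sigma\|A_k^*e_s\|$. Hence $A_k^*e_s\neq0$ and (i) holds. If the test passes, then $s\|e_s\|\le2a\sigma$ for all $s\le\lambda$. By the identity in Lemma 2.2, $v=v_\lambda$ satisfies (ii).

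In case (b), (I4) and the nonexpansiveness of $P_C$ give, for $q\in C$,
$$\|v_1-q\|\le\|x-q\|,\qquad\|v_{s+1}-q\|^2\le\|v_s-q\|^2+2h\alpha_sf_i(v_s,q)+h^2.\tag{3.2}$$
For $q=z\in\Gamma$, (I2) and $Sh^2=4\sigma^2$ imply $\|v_s-z\|^2\le\|x-z\|^2+4\sigma^2$. At a failure it follows that
$$2\langle x-v_s,x-z\rangle\ge\|x-v_s\|^2-4\sigma^2\ge2\sigma\|x-v_s\|,$$
which proves (i). If the test passes, summing (3.2) yields
$$2h\sum_{s=1}^S\alpha_sf_i(v_s,q)\ge\|v_{S+1}-q\|^2-\|x-q\|^2-4\sigma^2\ge-8\sigma\|x-q\|-4\sigma^2 .$$
Also $2h\sum_s\alpha_s\ge4\sigma\sqrt S/G$. Giving $v_s$ a mass proportional to $\alpha_s$ proves (iii). □

### 3.2. The algorithm and its convergence

A stage consists of *epochs*, and an epoch consists of *rounds*. The point $c$ is fixed during an epoch, the point $b$ is fixed during a round, and tests are made at a third point $y$.

**Algorithm 3.1**

**Initialization:** Choose $u\in H_1$ and $\delta\in(0,1)$. Put $c=u$, $n=1$ and $\nu=0$. The parameters are always those of Condition 1 for the current $n$.

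**Step 1** (new epoch). Increase $\nu$ by one. Put $L=\lceil3\ln(4m\nu^2/\delta)\rceil$, $b=c$, and $\omega_k=1$ for all $k$.

**Step 2** (new round). Put $y=b$.

**Step 3** (sampling). Repeat the following until $Q$ consecutive tests pass. Draw $k$ with probability proportional to $\omega_k$, and run Test$(k,y,\lambda)$ with a random budget. If it fails and returns $d$, replace $y$ by $y-\sigma d$. If now $\|y-b\|\ge2\Delta$, or $y$ has moved $4T^3$ times in this round, go to Step 6.

**Step 4** (sweep). For all $k$ in parallel, run Test$(k,y,\lambda_k)$ with a random budget $\lambda_k$, and double $\omega_k$ if the test fails. If this round has had fewer than $L$ sweeps, start Step 3 afresh.

**Step 5** (completed round). Record the point at which the first sweep of this round was made. If fewer than $T$ rounds of this epoch have been completed, go to Step 2. Otherwise output the mean $x_n$ of the $T$ recorded points, increase $n$ by one and go to Step 1.

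**Step 6** (interrupted round). Replace $b$ by $b-\Delta(b-y)/\|b-y\|$. If $\|b-c\|<2\rho$ and $b$ has moved fewer than $4T$ times in this epoch, go to Step 2.

**Step 7** (interrupted epoch). Put $d=(c-b)/\|c-b\|$. Replace $c$ by the projection of $u$ onto
$$\{z:\ \langle z-c,u-c\rangle\le0,\ \ \langle d,c-z\rangle\ge\rho\},$$
and go to Step 1.

*Remark* 3.3. Step 7 is Haugazeau's projection onto two half-spaces, which has a closed form [2]. Only the sum of the recorded points is needed. Hence the method stores $m$ weights and a fixed number of vectors per processor. Each evaluation of a mapping $W_k$ is accompanied by at most one application of each of $A$ and $A^*$.

For the analysis put $R=\|u-P_\Gamma u\|$ and
$$\Lambda_n=\big\lceil3\ln\big(4m(n+R^2\varepsilon_n^{-2})^2/\delta\big)\big\rceil .$$
Let $G\ge1$ bound all $\|w_i\|$ on $C\cap B(u,R+8)$. The algorithm uses none of $a$, $R$, $G$. The letter $\kappa$ denotes absolute constants, which may change from line to line.

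**Lemma 3.4.** *For every outcome of the random choices, Algorithm 3.1 is well defined and has the following properties.*

*(a) An epoch contains at most $5T$ rounds, $5TL$ sweeps and $\kappa mTL$ tests.*

*(b) Always $\|c-u\|\le R$. Every sweep point $y$ satisfies $\|y-b\|\le2\Delta$ and $\|y-c\|\le4\rho$.*

*(c) Stage $n$ contains at most $1+R^2/\rho_n^2$ epochs, and $L\le\Lambda_n$ during the first $n$ stages.*

*Proof.* Since $4T^3\sigma^2=4\Delta^2$, Lemmas 3.1 and 3.2 show that Step 6 moves $b$ along a cut of depth $\Delta$. Since $4T\Delta^2=4\rho^2$, Lemma 3.1 then shows that $d$ in Step 7 is a cut of depth $\rho$ at $c$.

Suppose that $\langle z-c,u-c\rangle\le0$ for all $z\in\Gamma$, as holds initially. Then the set in Step 7 contains $\Gamma$. The projection $c^+$ therefore exists, has the same property, and satisfies $\|c^+-u\|\le R$. The two inequalities defining the set give
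$$\|c^+-u\|^2\ge\|c-u\|^2+\|c^+-c\|^2\ge\|c-u\|^2+\rho^2 .$$
So stage $n$ has at most $R^2/\rho_n^2$ interrupted epochs, and the first $n$ stages have at most $n+R^2\varepsilon_n^{-2}$ epochs in all. This proves (c). The rest of (b) follows from the interruption rules.

An epoch has at most $T$ completed and $4T$ interrupted rounds, each with at most $L$ sweeps. Divide Step 3 into *runs*, a run ending at a failed test or after $Q$ passes. Every run is followed by a move of $y$ or by a sweep. A round therefore has at most $(4T^3+L)Q+mL$ tests. From $T^4\le m$ and $L\ge\ln(4m)$ we get $T^3Q\le\kappa mL$ and $Q\le\kappa m$. This proves (a). □

Let $\varphi_k(y)$ be the probability that Test$(k,y,\lambda)$ fails for a random budget $\lambda$. For a given epoch, let $F_k$ be the number of its sweeps in which constraint $k$ fails. Let $\Phi_k$ be the sum of $\varphi_k(y)$ over all its sweeps, $y$ being the sweep point. Call the epoch *good* if
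$$F_k<L\quad\text{and}\quad\Phi_k\le3L\qquad\text{for every }k.$$

**Lemma 3.5.** *The $\nu$-th epoch is good with probability at least $1-\delta/(2\nu^2)$.*

*Proof.* Condition on the history before the epoch. Put $\gamma=1/(40T)$. Let $Z_s$ be the total weight after sweep $s$, with $Z_0=m$, and keep it constant once the epoch has ended.

Condition further on the history up to the end of sweep $s-1$. The weights do not change before the next sweep, and a sampled test at $y$ fails with probability
$$\bar\varphi(y)=\sum_k\omega_k\varphi_k(y)/Z_{s-1}.$$
At most $5T\cdot4T^3=20T^4$ runs start before the next sweep or the end of the epoch. A run at a point with $\bar\varphi(y)>\gamma$ leads to a sweep with conditional probability at most $e^{-\gamma Q}$. So the probability that sweep $s$ takes place at such a point is at most $20T^4e^{-\gamma Q}\le\gamma$.

A sweep at $y$ multiplies the total weight by $1+\bar\varphi(y)$ in expectation. Since $\bar\varphi\le1$, the conditional expectation of $Z_s$ is at most $(1+2\gamma)Z_{s-1}$. By Lemma 3.4(a),
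$$\mathbb E\sum_k2^{F_k}\le m(1+2\gamma)^{5TL}\le me^{L/4}.$$
Markov's inequality gives $\mathbb P(\max_kF_k\ge L)\le me^{L/4}2^{-L}\le me^{-L/3}$.

Now fix $k$ and follow the quantity $2^{-F_k}e^{\Phi_k/2}$ through the epoch. The budget $\lambda_k$ is drawn after the sweep point $y$ is determined. A sweep therefore multiplies this quantity, in conditional expectation, by
$$\big(1-\tfrac12\varphi_k(y)\big)e^{\varphi_k(y)/2}\le1 .$$
Its final expectation is thus at most one, and
$$\mathbb P(F_k<L,\ \Phi_k>3L)\le2^Le^{-3L/2}\le e^{-L/3}.$$
Altogether, the epoch fails to be good with probability at most $2me^{-L/3}\le\delta/(2\nu^2)$. □

The next lemma shows that one mean serves all the constraints, although there may be no sweep in which they all pass.

**Lemma 3.6.** *Suppose that $x_n$ is output by a good epoch.*

*(a) $\mathrm{Res}(x_n)\le32aL\varepsilon$.*

*(b) For each $i$ there is a finitely supported probability measure $\pi$ on $C\cap B(x_n,12\rho)$, with barycenter in $B(x_n,8L\varepsilon)$, such that*
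$$\int f_i(v,q)\,d\pi(v)\ge-7GL\varepsilon\big(2\|x_n-q\|+17\big)\qquad\forall q\in C .$$

*Proof.* Fix a constraint $k$ and number the completed rounds $t=1,\dots,T$. Each has $L$ sweeps and $F_k<L$, so $k$ passes in some sweep of round $t$. Let $y_t$ be the point of the first such sweep.

The point $y_t$ differs from the recorded point in fewer than $L$ rounds, and then by at most $4\Delta$. Hence the mean $\bar y$ of the $y_t$ satisfies
$$\|\bar y-x_n\|\le4L\Delta/T=4L\varepsilon.\tag{3.3}$$

Let $\mu_t$ be the largest budget with which Test$(k,y_t,\cdot)$ passes. It is used only in the analysis and need not have been drawn. If $\mu_t<T$, all budgets $\lambda\ge2\mu_t$ fail, so $\varphi_k(y_t)\ge1/(2\mu_t)$. In every case $1/\mu_t\le2\varphi_k(y_t)+1/T$. Therefore
$$\sum_{t=1}^T\frac1{\mu_t}\le2\Phi_k+1\le7L.\tag{3.4}$$

(a) Let $k$ be a mapping constraint. Lemma 3.2(ii) gives points $v_t$ with
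$$\|v_t-A_ky_t\|\le2a\sigma,\qquad\|v_t-W_kv_t\|\le2a\sigma/\mu_t\le2a\rho .$$
They lie in $B(A_kc,6a\rho)$, hence within $12a\rho$ of their mean $\bar v$. By Lemma 2.3, (3.4) and (3.1),
$$\|\bar v-W_k\bar v\|^2\le26a\rho\cdot\frac{14a\sigma L}T=364a^2L\varepsilon^2 .$$
By (3.3), $\|A_kx_n-\bar v\|\le4aL\varepsilon+2a\sigma\le6aL\varepsilon$. Since $Id-W_k$ is $2$-Lipschitz,
$$\|A_kx_n-W_kA_kx_n\|\le12aL\varepsilon+20a\sqrt L\,\varepsilon\le32aL\varepsilon .$$

(b) Let $k$ correspond to $f_i$. Let $\pi_t$ be the measure of Lemma 3.2(iii) for $y_t$ and $\mu_t$, and let $\pi$ be the mean of the $\pi_t$. The constant $G$ is admissible because $B(y_t,4\sigma)\subset B(u,R+8)$.

By Lemma 3.4(b), $\|y_t-x_n\|\le8\rho$, so the support of $\pi$ lies in $B(x_n,12\rho)$. By (3.3), its barycenter is within $4L\varepsilon+4\sigma\le8L\varepsilon$ of $x_n$. Finally,
$$\int f_i(v,q)\,d\pi(v)\ge-\frac{G\Delta}T\big(2\|x_n-q\|+17\rho\big)\sum_t\frac1{\mu_t},$$
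and (3.4) completes the proof. □

We can now prove the main theorem.

**Theorem 3.7.** *Let the $f_i$ satisfy Condition I, let the $g_j$ satisfy Condition II, let the $U_{i'}$ and $V_{j'}$ be nonexpansive, and let $\Gamma\ne\emptyset$. Then Algorithm 3.1 generates an infinite sequence $\{x_n\}$ with the following properties.*

*(i) Almost surely, $x_n\to P_\Gamma u$ and $Ax_n\to AP_\Gamma u$ strongly.*

*(ii) With probability at least $1-\delta$, the following holds for all $n$:*
$$\mathrm{Res}(x_n)\le32a\Lambda_n\varepsilon_n,$$
*and for each monotone $f_i$ there is $x_n^i\in C$ with $\|x_n^i-x_n\|\le8\Lambda_n\varepsilon_n$ and*
$$f_i(q,x_n^i)\le7G\Lambda_n\varepsilon_n\big(2\|x_n-q\|+17\big)\qquad\forall q\in C .$$

*(iii) The expected total number of evaluations of the mappings $W_k$ up to the output of $x_n$ is at most*
$$\kappa(1+R^2)\Lambda_n^2\big(\sqrt m\,\varepsilon_n^{-2}+m\,\varepsilon_n^{-2/3}\big).$$
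*The expected total number of projected subgradient steps is at most*
$$\kappa(1+R^2)\Lambda_n\big(m^{1/4}\varepsilon_n^{-4}+m\,\varepsilon_n^{-2}\big).$$

*Proof.* Every stage ends, by Lemma 3.4, so the sequence is infinite.

(i) By Lemma 3.5 and the Borel–Cantelli lemma, almost surely all but finitely many epochs are good. Fix such an outcome. We have $\Lambda_n\varepsilon_n\to0$ and $\rho_n\le m^{3/8}\varepsilon_n\to0$. By Lemma 3.4(b),
$$\|x_n-u\|\le R+4\rho_n.\tag{3.5}$$
Let $x_{n_l}\rightharpoonup p$. Lemma 3.6(a) gives $\mathrm{Res}(x_n)\to0$. So $A_kp\in\mathrm{Fix}\,W_k$ for every mapping constraint, by Lemma 2.1.

Fix $i$ and $q\in C$. For large $n$, choose $v_n$ maximizing $f_i(\cdot,q)$ on the support of the measure in Lemma 3.6(b). Then $v_n\in C$, $v_n-x_n\to0$ and $\liminf_nf_i(v_n,q)\ge0$. Thus $v_{n_l}\rightharpoonup p\in C$, and $f_i(p,q)\ge0$ by (I3).

It follows that $p\in\Gamma$. By (3.5), $\|p-u\|\le R$, so $p=P_\Gamma u$. The bounded sequence $\{x_n\}$ therefore converges weakly to $p$, and
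$$\limsup_n\|x_n-p\|^2=\limsup_n\big(\|x_n-u\|^2-2\langle x_n-u,p-u\rangle+R^2\big)\le0 .$$
The convergence of $Ax_n$ follows by continuity.

(ii) Since $\sum_\nu\delta/(2\nu^2)<\delta$, all epochs are good with probability at least $1-\delta$. The residual bound is then Lemma 3.6(a). If $f_i$ is monotone, let $x_n^i$ be the barycenter of the measure in Lemma 3.6(b). Convexity and monotonicity give
$$f_i(q,x_n^i)\le\int f_i(q,v)\,d\pi(v)\le-\int f_i(v,q)\,d\pi(v),$$
which yields the stated bound.

(iii) By Lemma 3.4, the number of tests in stage $j\le n$ never exceeds
$$N_j=\kappa\Lambda_n\Big(mT_j+\frac{mR^2}{\varepsilon_j^2T_j^2}\Big).$$
Each budget is independent of the preceding history and of the constraint tested. By (3.1), a test costs in conditional expectation at most $1+\log_2T_j\le\Lambda_n$ mapping evaluations, and at most $2T_j/\Delta_j^2=2/(T_j\varepsilon_j^2)$ subgradient steps. The expected costs of stage $j$ are therefore at most $\Lambda_nN_j$ and $2N_j/(T_j\varepsilon_j^2)$, respectively.

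By (C1), $T_j\le\varepsilon_j^{-2/3}$, and either equality holds or $T_j>m^{1/4}/2$. Consequently
$$mT_j\le m\varepsilon_j^{-2/3},\qquad\frac m{\varepsilon_j^2T_j^2}\le m\varepsilon_j^{-2/3}+4\sqrt m\,\varepsilon_j^{-2},\qquad\frac m{\varepsilon_j^4T_j^3}\le m\varepsilon_j^{-2}+8m^{1/4}\varepsilon_j^{-4}.$$
Summing the geometric series over $j\le n$ proves both bounds. □

**Corollary 3.8.** *Let $U_1,\dots,U_m$ be nonexpansive mappings on a real Hilbert space with a common fixed point in $B(u,1)$, and let $\varepsilon,\delta\in(0,1)$. There is an index $n$, depending only on $m$, $\varepsilon$ and $\delta$, such that $\max_k\|x_n-U_kx_n\|\le\varepsilon$ with probability at least $1-\delta$. The expected number of evaluations needed to compute $x_n$ is at most*
$$\kappa\big(\sqrt m\,\varepsilon^{-2}+m\,\varepsilon^{-2/3}\big)\ln^4\frac{2m}{\delta\varepsilon}.$$

*Proof.* Compute $\Lambda_n$ with $1$ in place of $R$, and take the least $n$ with $32\Lambda_n\varepsilon_n\le\varepsilon$. Then $n>1$, and minimality gives $\varepsilon_n^{-1}\le256\Lambda_n/\varepsilon$. Substituting this in the definition of $\Lambda_n$ gives $\Lambda_n\le\kappa\ln(2m/(\delta\varepsilon))$. Now apply Theorem 3.7. □

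### 3.3. Lower bounds

Consider the setting of Corollary 3.8 with $u=0$. A *span method* repeatedly chooses an index $k$ and a point $x$ in the linear span of the values returned so far, and receives $U_kx$. Its choices may be random and may depend on all earlier answers. Its outputs lie in the same span. Algorithm 3.1 is a span method, and so are the algorithms of [14] when the remaining data are trivial. We say that the method has *reached accuracy $\varepsilon$* once the span contains a point with $\mathrm{Res}(x)\le\varepsilon$.

Part (a) below modifies the shift operator used in lower bounds for contractions (see [22]). Part (b) adapts the randomly ordered chain of [6].

**Proposition 3.9.** *Let $m\ge2$ and $0<\varepsilon<\frac12$. An instance means $m$ nonexpansive mappings on $\ell^2$ with a common fixed point of norm one.*

*(a) There is an instance on which every span method evaluates $U_1$ and $U_2$ at least $1/(4\varepsilon^2)$ times in total before reaching accuracy $\varepsilon$. A span method which evaluates all mappings equally often thus needs at least $m/(8\varepsilon^2)$ evaluations.*

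*(b) Let $K=\lfloor(2\varepsilon)^{-2/3}\rfloor$ and $m\ge2K$. For every span method there is an instance on which, with probability at least $\frac13$, accuracy $\varepsilon$ is not reached within $mK/16$ evaluations.*

*Proof.* (a) Put $J=\lceil1/(4\varepsilon^2)\rceil-1\ge1$, $\beta=(2J)^{-1/2}$ and $\theta=(1-\beta^2)^{1/2}$. For $x=(\xi_0,\xi_1,\dots)$ let $\psi(x)=\theta^J-(\sum_{j>J}\xi_j^2)^{1/2}$. Define
$$U_1x=(\beta\psi(x),\beta,\theta\xi_1,\theta\xi_2,\dots),\qquad U_2x=(-\beta\psi(x),\beta,\theta\xi_1,\theta\xi_2,\dots),$$
and let the other mappings be the identity. Since $\psi$ is $1$-Lipschitz and $\beta^2+\theta^2=1$, all are nonexpansive. They fix the unit vector $(0,\beta,\beta\theta,\beta\theta^2,\dots)$.

After at most $J$ evaluations of $U_1$ and $U_2$, every $x$ in the span has $\xi_j=0$ for $j>J$. Bernoulli's inequality gives $\theta^{2J}\ge\frac12$, so
$$\mathrm{Res}(x)\ge\max_\pm|\xi_0\pm\beta\theta^J|\ge\beta\theta^J\ge\frac1{2\sqrt J}>\varepsilon .$$

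(b) Now write $x=(\xi_1,\xi_2,\dots)$, and let $\xi_0$ denote the constant $K^{-1/2}$. For $1\le j\le K$ let $P_j$ be the projection onto the hyperplane $\{\xi_j=\xi_{j-1}\}$. Place $P_1,\dots,P_K$ at uniformly random distinct indices, and let the other mappings be the identity. The unit vector whose first $K$ coordinates equal $K^{-1/2}$ is a common fixed point. If $\xi_K=0$, then $|\xi_j-\xi_{j-1}|\ge K^{-3/2}$ for some $j\le K$, and so $\mathrm{Res}(x)\ge K^{-3/2}/\sqrt2>\varepsilon$.

Let $E_j$ be the span of the first $j$ coordinate vectors, with $E_0=\{0\}$. Divide the computation into consecutive phases, phase $j$ ending when the span first leaves $E_{j-1}$. On $E_{j-1}$ the mappings $P_{j+1},\dots,P_K$ act as the identity, while $P_1,\dots,P_{j-1}$ leave $E_{j-1}$ invariant. So phase $j$ can end only with an evaluation of $P_j$, after which the span lies in $E_j$.

Fix the random choices of the method and the indices of $P_1,\dots,P_{j-1}$. These determine all answers until the index of $P_j$ is first tried during phase $j$. That index is uniform among more than $m/2$ possibilities. Hence the probability that phase $j$ is completed using at most $m/4$ evaluations is at most $\frac12$.

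Let $X$ count the $j\le K$ for which this does not happen. Then $0\le X\le K$ and $\mathbb EX\ge K/2$, so $\mathbb P(X>K/4)\ge\frac13$. On this event phase $K$ has not ended after $mK/16$ evaluations. By averaging, some fixed placement has the required property. □

*Remark* 3.10. If $m\ge\varepsilon^{-8/3}$, the second term in Corollary 3.8 dominates and matches Proposition 3.9(b) up to logarithms. For fixed $m\ge2$, the first term matches Proposition 3.9(a). Compared with span methods which evaluate all mappings equally often, the worst-case cost is smaller by the factor $\min\{\sqrt m,\varepsilon^{-4/3}\}$, up to constants and logarithms.

## Conclusions

Under Conditions I and II, a consistent system (1.1) can be solved with almost sure strong convergence, without the operator norm, and with the number of mapping evaluations given by (1.2) in place of $m\,\varepsilon^{-2}$. The constants have not been optimized, so the gain concerns large systems. The dual gap estimate for $f_i$ requires monotonicity; under Condition I alone we obtain the averaged estimate of Lemma 3.6(b). We have not determined whether the factor $\sqrt m$ is necessary when $m$ is large but smaller than $\varepsilon^{-8/3}$.
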